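# Message Invariance Is ∀ℝ-Complete for ReLU Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch training of graph neural networks is expensive because a batch needs the embeddings of its out-of-batch neighbors. Topological compensation (TOP; Shi et al., 2025) avoids this cost through *message invariance*: one fixed transformation recovers these embeddings from the in-batch ones, whatever the parameters. We determine how hard it is to recognize this property for bias-free graph convolutional networks, with the depth and the feature dimension as part of the input. For ReLU or LeakyReLU and every fixed hidden width $d\ge2$, deciding whether a linear transformation exists is complete for the universal theory of the reals, even on undirected graphs of maximum degree five. So is deciding whether two nodes have equal embeddings for all parameters. Unless NP = RP, no efficient algorithm finds a linear transformation even when one is promised to exist. For ReLU and $d\ge3$, completeness extends to arbitrary nonlinear transformations, and it remains hard to tell worst-case relative error $0$ from $1$. Finally, for every fixed $d\ge2$, the smallest positive probability that Gaussian initialization separates two nodes in an instance of size at most $S$ is $2^{-2^{S^{\Theta(1)}}}$, where the analysis of TOP asserts probability one.

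## 1 Introduction

A graph neural network (GNN) updates each node from its neighbors, so the number of nodes needed to evaluate a mini-batch can grow exponentially with the depth. Dropping the messages that enter the batch removes this cost but changes the output.

Shi et al. (2025) propose to reconstruct those messages inside the batch. They call a map *message-invariant* if it sends the in-batch embeddings to the embeddings of the out-of-batch neighbors for all parameters. Their method, topological compensation (TOP), fits a linear map to the embeddings of a randomly initialized network, and it is accurate on several large benchmarks. It is supported by their Theorem E.3: if some parameters of a LeakyReLU graph convolutional network (GCN) separate two nodes, then random parameters do so with probability one. They suggest two improvements, namely concatenating more initializations and using nonlinear transformations.

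However, message invariance is a statement about all parameters, while TOP inspects only a few. This raises the question of whether any efficient pre-processing can recognize the property, or find the transformation when there is one.

In this paper, we show that these tasks are intractable at constant hidden width $d$. The results concern the bias-free GCN of Shi et al. with ReLU or LeakyReLU, and the depth and the feature dimension may grow with the graph.

- For every fixed $d\ge2$, linear message invariance is complete for $\forall\mathbb R$, the universal theory of the reals, and hence coNP-hard. The same holds for the indistinguishability of two nodes (Theorem 5.1).
- For ReLU and $d\ge3$, allowing nonlinear transformations leaves the problem $\forall\mathbb R$-complete. Tolerating a worst-case relative error below one leaves it $\forall\mathbb R$-hard (Theorems 5.1 and 5.2).
- For $d\ge2$, a linear transformation that is promised to exist cannot be found efficiently unless NP = RP (Theorem 5.3).
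- For $d\ge2$, Theorem E.3 of Shi et al. is false. Its "probability one" must be replaced by a doubly exponentially small probability, and we prove bounds of this form in both directions (Theorem 5.4).

The main idea is to read the graph as a circuit whose input is the parameters. The circuit forces each neuron of the early layers to change sign at a prescribed place. Then no neuron is left to bend the data that later layers examine, and two designated nodes can differ only if the first weight matrix solves a given geometric realizability problem.

## 2 Related Work

We review three lines of work and identify the ideas we take from them.

**Subgraph sampling.** Cluster-GCN (Chiang et al., 2019) discards out-of-batch messages, and GAS (Fey et al., 2021) replaces them by stored embeddings. Shi et al. (2025) introduce message invariance and give sufficient conditions for it, based on graph symmetry or on linearity of the network. They do not study its complexity.

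**Expressive power.** The Weisfeiler–Leman (WL) test bounds the distinguishing power of GNNs (Xu et al., 2019; Morris et al., 2019). Suitable ReLU architectures attain this bound when their width grows with the graph (Morris et al., 2019; Aamand et al., 2022). With non-polynomial analytic activations, width one suffices (Amir et al., 2023; Bravo et al., 2024). For all these architectures, indistinguishability can therefore be decided in polynomial time.

ReLU networks of bounded size are weaker than WL (Khalife & Basu, 2023). Amir et al. (2023) and Davidson & Dym (2025) exploit the fact that two multisets of equal size and equal sum look the same inside one linear region. Our probe in Section 4.2 uses this observation. Our conjunction is the gadget of Cai et al. (1992), which Grohe (1999) used to simulate monotone circuits by color refinement. We show that, for GCNs of fixed width $d\ge2$, no polynomial-time test can take the place of WL unless $\mathrm P=\exists\mathbb R$.

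**Complexity of neural networks.** Fitting a network to labeled data is $\exists\mathbb R$-complete (Abrahamsen et al., 2021; Bertschinger et al., 2023). From the latter work we take the idea of demanding as many bends as there are neurons. Training one-dimensional GNNs is NP-hard (Ganian et al., 2025), and Sälzer & Lange (2023) study verification with fixed weights and varying graphs. Our problems have no labels, and a counterexample only has to make two embeddings differ. This is an open condition, so it cannot impose equations on the weights as a training set does. We know of no earlier hardness result for these problems.

## 3 Preliminaries

Section 3.1 fixes notation, Section 3.2 defines the problems, and Section 3.3 states the published results that we use.

### 3.1 Notations

Graphs are simple and undirected, with node set $\mathcal V$, adjacency matrix $A$ and degree matrix $D$. For a batch $\mathcal B\subseteq\mathcal V$, let $\mathcal N^c_{\mathcal B}$ be the set of nodes outside $\mathcal B$ that have a neighbor in $\mathcal B$. Features and embeddings are row vectors. We write $\operatorname{cone}(T)$ for the set of nonnegative combinations of $T$.

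### 3.2 Graph Convolutional Networks and Message Invariance

Fix a width $d$ and a rational slope $\alpha\in[0,1)$, and let $\sigma(t)=\max\{t,\alpha t\}$. The case $\alpha=0$ is ReLU. With $\widetilde A=(D+I)^{-1/2}(A+I)(D+I)^{-1/2}$, a GCN computes

$$H^{(0)}=X,\qquad Z^{(l)}=\widetilde AH^{(l-1)},\qquad H^{(l)}=\sigma\big(Z^{(l)}W^{(l-1)}\big),\qquad 1\le l\le L.$$

The parameters $\mathcal W$ are $W^{(0)}\in\mathbb R^{d_x\times d}$ and $W^{(1)},\dots,W^{(L-1)}\in\mathbb R^{d\times d}$. The rows belonging to node $y$ are $z_y^{(l)}$ and $h_y^{(l)}$.

An *instance* consists of a graph, an integer feature matrix $X$ in binary, a depth $L$ in unary, and a node pair or a batch. Its *size* is its bit length.

**Definition 3.1** (Shi et al., 2025, Definitions 4.1 and E.2). A map $g$ is *message-invariant* for $\mathcal B$ if

$$H^{(l)}_{\mathcal N^c_{\mathcal B}}=g\big(H^{(l)}_{\mathcal B}\big)\qquad\text{for all }\mathcal W\text{ and all }1\le l\le L.$$

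It is *linear* if $g(H)=RH$ for a matrix $R$. Nodes $u,v$ are *isomorphic* under the GCN if $h_u^{(L)}=h_v^{(L)}$ for all $\mathcal W$.

Our results also hold if invariance is required only at $l=L$, since every violation we construct occurs at the last layer.

### 3.3 The Theory of the Reals

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the satisfiability over $\mathbb R$ of a Boolean combination of polynomial inequalities with integer coefficients. It lies between NP and PSPACE (Canny, 1988). The complements of these problems form $\forall\mathbb R$.

A *sign pattern* $\chi$ assigns $\pm1$ to each triple $1\le i<j<k\le m$. A *realization* is a list of points $(a_i,b_i)$ with $a_1<\dots<a_m$ such that point $j$ lies strictly above the segment from point $i$ to point $k$ when $\chi_{ijk}=1$, and strictly below it when $\chi_{ijk}=-1$. Realizability is the point–line dual of the stretchability of simple pseudoline arrangements.

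**Fact 3.2** (Mnëv, 1988; Shor, 1991; see Matoušek, 2014). Deciding whether a sign pattern is realizable is $\exists\mathbb R$-complete.

**Fact 3.3** (Goodman et al., 1990). There is $c>0$ such that, for all large $m$, some realizable sign pattern on $m$ points has the following property. In each realization, the ratio of the largest to the smallest triangle area is at least $2^{2^{cm}}$.

**Fact 3.4** (Basu & Roy, 2010; see Schaefer & Štefankovič, 2017). A satisfiable quantifier-free formula over $\mathbb R$ of length $S$ has a solution of norm at most $2^{2^{\operatorname{poly}(S)}}$.

## 4 Graphs as Circuits over the Parameters

This section develops the construction. We embed circuits in graphs in Section 4.1, study two gadgets in Section 4.2, and assemble them in Section 4.3.

### 4.1 Circuits

A *circuit* consists of gates arranged in levels. A gate $y$ of level $0$ carries an integer vector $f(y)$. A gate of level $l\ge1$ has predecessors on level $l-1$ and has the value

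$$f(y)=\sigma\Big(\sum_{y'\text{ predecessor of }y}f(y')\,W^{(l-1)}\Big).$$

Each gate has at most five predecessors and successors in total.

To obtain the *graph of the circuit*, join each gate to its predecessors, and attach leaves until every gate has degree five. A leaf attached to a gate of level $l$ has level $l+1$. A gate $y$ of level $0$ has feature $f(y)$, and all other features are zero.

**Lemma 4.1.** A node $y$ of level $l$ has $h_y^{(t)}=0$ for $t<l$. If $y$ is a gate, then $h_y^{(l)}=6^{-l}f(y)$.

*Proof.* Edges join consecutive levels and $\sigma(0)=0$, which gives the first claim. At layer $l$, a gate of level $l$ therefore receives nonzero messages only from its predecessors, each with weight $1/6$. The second claim follows by induction and the positive homogeneity of $\sigma$. ∎

A *line* is a chain of gates in which each gate after the first has only the previous one as its predecessor. A line with input $x$ has value $F_l(x)$ at level $l$, where

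$$F_0(x)=x,\qquad F_l(x)=\sigma\big(F_{l-1}(x)W^{(l-1)}\big).$$

A *control line* has as its input the unit vector of a new feature coordinate, used nowhere else. It thus has its own row of $W^{(0)}$.

We store a bit in a pair of gates on the same level, and call the pair *split* if its two values differ.

### 4.2 A Case Study of Two Gadgets

#### 4.2.1 Detecting a Sign Change

The *probe* $(a,b;j)$ runs three lines with inputs $a$, $b$ and $a+b$, and one control line, up to level $j$. It outputs a pair $(P,Q)$ on level $j+1$. The predecessors of $P$ are the ends of the lines for $a$ and $b$ and of the control line. Those of $Q$ are the ends of the line for $a+b$ and of the control line. Hence

$$(P,Q)\text{ is split}\quad\Longrightarrow\quad F_j(a)+F_j(b)\ne F_j(a+b).\tag{1}$$

For real numbers $s,t$, we have

$$\sigma(s)+\sigma(t)\ne\sigma(s+t)\quad\Longleftrightarrow\quad st<0.\tag{2}$$

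So, if the earlier layers are linear on $\operatorname{cone}\{a,b\}$, a split certifies that some neuron of layer $j$ changes sign between $a$ and $b$.

For example, take $j=1$ and let $a,b$ be different coordinate vectors. Some parameters split $(P,Q)$. Under Gaussian initialization, however, no neuron changes sign with probability $2^{-d}$. This already contradicts Theorem E.3 of Shi et al. Their proof needs a certain linear form to be nonzero for every activation pattern, whereas non-isomorphism gives this only for some pattern.

#### 4.2.2 Combining Two Pairs

Let $(P,Q)$ and $(P',Q')$ be pairs on level $l$. Their *conjunction* has four gates on level $l+1$, denoted $[PP']$, $[QQ']$, $[PQ']$ and $[QP']$. The predecessors of each are the two named gates and the end of a common control line.

The output is a pair on level $l+2$. Its first gate has predecessors $[PP']$ and $[QQ']$, and its second has predecessors $[PQ']$ and $[QP']$. Both also receive the end of a second control line.

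If either input pair is not split, the two output gates receive the same sum. Thus a split output certifies that both inputs are split.

### 4.3 Encoding Cone Systems

**Definition 4.2.** A *cone system* is a list $G_1,\dots,G_J$ of nonempty finite sets of row vectors in $\mathbb Z^M$. A *$d$-dimensional solution* consists of $Y\in\mathbb R^{M\times d}$ and column vectors $\omega_1,\dots,\omega_J\in\mathbb R^d$, called *witnesses*, such that

$$xY\omega_j>0\qquad\text{for all }j\text{ and all }x\in G_j.$$

The solution is *nested* if there are linearly independent row vectors $c,c'$ and nonzero reals $s_1,\dots,s_J$ such that

$$c\,\omega_j>0,\qquad(c-s_jc')\,\omega_j=0,\qquad 4d\,|s_{j+1}|<|s_j|.$$

In a nested solution, the hyperplanes $\omega_j^\perp$ cross one line at points that approach $c$ geometrically. This lets layer $j$ use the hyperplane $\omega_j^\perp$ without disturbing later layers.

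**Lemma 4.3.** Fix $d\ge2$. From a sign pattern $\chi$ one can compute a cone system in polynomial time with two properties. If $\chi$ is realizable, the system has a nested $d$-dimensional solution. If the system has any $d$-dimensional solution, then $\chi$ is realizable.

**Construction.** Given a cone system, add new feature coordinates with unit vectors $p_j,q_j$ for $1\le j\le J$. Starting from $T_{J+1}=\emptyset$, define

$$I_j=T_{j+1}\cup\{p_j+x:x\in G_j\},\qquad T_j=I_j\cup\{p_j,q_j\}.$$

For each $j$, we install two kinds of probes.

1. For each $a\in I_j$, put $a_k=(d-k)a+kq_j$ and install $(a_{k-1},a_k;j)$ for $k=1,\dots,d$.
2. For one arbitrary $a^\circ\in I_j$, install $(p_j,a^\circ;j)$.

Extend all output pairs by lines to level $J+1$. Then combine them by conjunctions, one at a time, extending the waiting pairs by lines. Let $(U,V)$ be the final pair and $L-1$ its level.

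Finally, add a control line ending in a gate $\Xi$ of level $L-1$. Add a gate $u$ with predecessors $U,\Xi$ and a gate $v$ with predecessors $V,\Xi$. The circuit has polynomial size and respects the bound of five edges per gate.

We say that parameters *expose* a node $y$ if $z_y^{(L)}\ne0$ and no other row of $Z^{(L)}$ is a nonzero multiple of $z_y^{(L)}$.

**Theorem 4.4.** For $d\ge2$ and $\alpha\in[0,1)$, the graph of this circuit has the following properties.

1. If $(U,V)$ is split, then the first $M$ rows of $W^{(0)}$ form the matrix $Y$ of a $d$-dimensional solution. In particular, this holds whenever $h_u^{(L)}\ne h_v^{(L)}$.
2. If the system has a nested $d$-dimensional solution, then some parameters expose both $u$ and $v$.

We prove Lemma 4.3 in Appendix A and Theorem 4.4 in Appendix B.

## 5 Hardness of Message Invariance

We apply the construction to deciding message invariance in Section 5.1, to estimating the transformation in Section 5.2, and to random initialization in Section 5.3. The proofs are in Appendices C and D.

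### 5.1 Deciding Message Invariance

**Theorem 5.1.** Fix $d\ge2$ and a rational $\alpha\in[0,1)$. The following problems are $\forall\mathbb R$-complete, even on graphs of maximum degree five.

1. Decide whether two given nodes are isomorphic under the GCN.
2. Decide whether a given batch has a linear message-invariant transformation.

If $\alpha=0$ and $d\ge3$, the same holds for a third problem.

3. Decide whether a given batch has any message-invariant transformation.

The width bound in part 1 is sharp unless $\mathrm{NP}=\exists\mathbb R$: for $d=1$ and bounded degree, the problem lies in coNP (Remark C.2).

Since TOP uses invariance only approximately, we also consider the best worst-case relative error,

$$\operatorname{err}(\mathcal B)=\inf_g\ \sup_{\mathcal W:\,H^{(L)}\ne0}\frac{\big\|H^{(L)}_{\mathcal N^c_{\mathcal B}}-g(H^{(L)}_{\mathcal B})\big\|_F}{\|H^{(L)}\|_F}.$$

The infimum runs over all maps. The map $g=0$, which drops the out-of-batch messages, shows that $\operatorname{err}(\mathcal B)\le1$.

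**Theorem 5.2.** Fix $\alpha=0$ and $d\ge3$. On graphs of maximum degree five, it is $\forall\mathbb R$-hard to distinguish $\operatorname{err}(\mathcal B)=0$ from $\operatorname{err}(\mathcal B)=1$.

### 5.2 Estimating the Transformation

Theorem 5.1 leaves room for an estimator that is correct whenever a transformation exists, without knowing whether one does. The next theorem excludes this.

**Theorem 5.3.** Fix $d\ge2$ and a rational $\alpha\in[0,1)$. Suppose that, on graphs of maximum degree five, a randomized polynomial-time algorithm returns a message-invariant matrix $R$ with probability at least $2/3$ whenever one with entries in $\{0,1\}$ exists. Then NP = RP.

### 5.3 Embeddings at Random Initialization

The last result needs no complexity assumption.

**Theorem 5.4.** Fix $d\ge2$ and a rational $\alpha\in[0,1)$, and let all weights be independent standard Gaussians. There are $c_1,c_2>0$ such that the following statements hold for all large $S$.

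1. In every instance of size at most $S$, two non-isomorphic nodes have different embeddings at layer $L$ with probability at least $2^{-2^{S^{c_1}}}$.
2. Some instance of size at most $S$ and maximum degree five has non-isomorphic nodes $u,v$ whose embeddings agree at all layers $0,\dots,L$, except with probability at most $2^{-2^{S^{c_2}}}$. Moreover, the batch $\mathcal V\setminus\{u\}$ has no linear message-invariant transformation.

By homogeneity, the variance chosen for each layer is irrelevant.

Suppose TOP concatenates $N$ initializations, as proposed in Appendix B.5 of Shi et al. On the instance of part 2, copying $v$ to $u$ has zero regression residual with probability at least $1-N2^{-2^{S^{c_2}}}$. Until $N$ is doubly exponential, the regression thus reports a perfect fit for a batch that has no linear invariance.

## 6 Conclusion

We classified the complexity of linear message invariance for bias-free ReLU and LeakyReLU GCNs of every fixed width at least two, and of general message invariance for ReLU GCNs of every fixed width at least three. Both problems are $\forall\mathbb R$-complete when depth and feature dimension are part of the input. A worst-case guarantee for an efficient estimator must therefore rely on something further, such as restrictions on the graph, the depth, or the parameters visited in training.

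## A Proof for Cone Systems

We prove Lemma 4.3. We first encode $\chi$ in dimension two, and then obtain nested solutions separately for $d\ge3$ and $d=2$.

### A.1 The Base System

Use coordinates with unit vectors $e_1,\dots,e_m,\varphi,\varphi'$. The *base system* consists of

$$G_0=\{e_{i+1}-e_i:i<m\}\cup\{\varphi,-\varphi'\}$$

and, for each triple $i<j<k$,

$$G_{ijk}=\{\chi_{ijk}(e_j-e_i),\ \chi_{ijk}(e_j-e_k),\ \varphi,\ \varphi'\}.$$

We use the following observation about points with $a_i<a_j<a_k$. Point $j$ lies strictly above the segment if and only if, for some $t$, the function $(a,b)\mapsto at+b$ is larger at point $j$ than at both other points. For one direction, let $-t$ be the slope of the segment. For the other, write $a_j$ as a convex combination of $a_i$ and $a_k$. The same holds with "below" and "smaller".

Given a realization, set $e_iY=(a_i,b_i)$, $\omega_0=(1,0)^\top$ and $\omega_{ijk}=(t_{ijk},1)^\top$, with $t_{ijk}$ from the observation. Set $\varphi Y=(1,\tau)$ and $\varphi'Y=(-1,\tau)$, where $\tau>\max|t_{ijk}|$. This is a two-dimensional solution, and $c=\varphi Y$ is positive on all witnesses.

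Conversely, take a two-dimensional solution. The linear map $\omega\mapsto(\varphi Y\omega,\varphi'Y\omega)$ gives $\omega_0$ the signs $(+,-)$ and every $\omega_{ijk}$ the signs $(+,+)$. Hence all determinants $\det(\omega_0,\omega_{ijk})$ are nonzero and have the same sign. After a change of basis and a positive rescaling of the witnesses, $\omega_0=(1,0)^\top$ and $\omega_{ijk}=(t_{ijk},1)^\top$. The points $e_iY$ then have increasing first coordinates, and they realize $\chi$ by the observation.

### A.2 Width at Least Three

To *pad* a system, add a coordinate with unit vector $e$, and replace each $G_j$ by the two sets $G_j\cup\{e\}$ and $G_j\cup\{-e\}$.

Suppose the old system has a $k$-dimensional solution and a vector $c$ that is positive on all witnesses. The new system is solved in dimension $k+1$ by $\operatorname{diag}(Y,1)$ and the witnesses $(\omega_j,\pm t)$, where each witness may have its own $t>0$. The vector $(c,0)$ is positive on all of them. Taking $c'=(0,\dots,0,1)$ gives $s=\pm c\,\omega_j/t$. The solution is therefore nested if the values of $t$ increase fast enough along the list.

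Conversely, let $Y'$ belong to a $(k+1)$-dimensional solution of the new system. Then $eY'\ne0$, and it takes opposite signs on the two witnesses for $G_j$. Some convex combination of these witnesses lies in the hyperplane $(eY')^\perp$ and still satisfies the inequalities of $G_j$. Restricting the rows of $Y'$ to this hyperplane gives a $k$-dimensional solution of the old system.

Padding the base system $d-2$ times proves the lemma for $d\ge3$.

### A.3 Width Two

Relabel the base system as $G_1,\dots,G_J$, and let $\lambda_j=20^j$. Add coordinates with unit vectors $\psi$, $\psi'$ and $e_{j,x}$ for each $j$ and $x\in G_j$. The new system is the list $G_-,G'_1,\dots,G'_J,G_+$, where

$$
\begin{aligned}
G_-&=\{\lambda_jx-e_{j,x}:j\le J,\ x\in G_j\}\cup\{\psi,-\psi',\psi+\psi'\},\\
G'_j&=\{e_{j,x}:x\in G_j\}\cup\{\psi,\psi'\},\\
G_+&=\{x-e_{j,x}:j\le J,\ x\in G_j\}\cup\{-\psi,\psi',\psi+\psi'\}.
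\end{aligned}
$$

Take a two-dimensional solution of the new system, and apply the map $\omega\mapsto(\psi Y\omega,\psi'Y\omega)$. The images of $\omega_-$ and $\omega_+$ have signs $(+,-)$ and $(-,+)$ and positive coordinate sums. They are thus independent, and their positive combinations include the open positive quadrant. It follows that $\omega'_j=\beta_j\omega_-+\beta'_j\omega_+$ with $\beta_j,\beta'_j>0$. For $x\in G_j$, we obtain

$$0<e_{j,x}Y\omega'_j<xY(\beta_j\lambda_j\omega_-+\beta'_j\omega_+).$$

So the old rows of $Y$ solve the base system.

Conversely, suppose $\chi$ is realizable. The witnesses of Appendix A.1 lie in an open half-plane. By a change of basis and positive rescaling, we may assume $\omega_j=(t_j,1)^\top$ with $1<t_j<2$. Put

$$\omega_-=(1,0)^\top,\qquad\omega'_j=(t_j/\lambda_j,1)^\top,\qquad\omega_+=(0,1)^\top,$$

$$e_{j,x}Y=\big(\lambda_j(xY)_1-\eta,\ (xY)_2-\eta\big),\qquad\psi Y=(1,-\eta),\qquad\psi'Y=(-\eta,1).$$

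Since $e_{j,x}Y\omega'_j=xY\omega_j-O(\eta)$, this is a solution for small $\eta>0$.

Take $c=(1,\eta)$ and $c'=(\eta,1)$. The first value of $s$ is $1/\eta$, the last is $\eta$, and the others tend to $t_j/\lambda_j$ as $\eta\to0$. Consecutive ratios exceed $8=4d$ for small $\eta$, so the solution is nested. ∎

**Remark A.1.** The proof shows more. Let $Y$ belong to any $d$-dimensional solution of the final system. Its $d-2$ padding rows have a two-dimensional common kernel, which is all of $\mathbb R^2$ when $d=2$. The restrictions of $e_1Y,\dots,e_mY$ to this plane realize $\chi$ up to an invertible linear map.

## B Proof for the Encoding

### B.1 Proof of Theorem 4.4, Part 1

Suppose $(U,V)$ is split. Extending a pair by lines cannot create a split, and a conjunction is split only if both its inputs are. Hence every probe is split.

We show by induction on $j$ that there is a $d\times d$ matrix $B_j$ with

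$$F_{j-1}(x)W^{(j-1)}=xW^{(0)}B_j\qquad\text{for all }x\in\operatorname{cone}(T_j).\tag{3}$$

For $j=1$, take $B_1=I$. Assume (3), and let $\ell_1,\dots,\ell_d$ be the columns of $W^{(0)}B_j$. The inputs of all probes with index $j$ lie in $\operatorname{cone}(T_j)$. By (1) and (2), each such probe $(a,b;j)$ has a column $\ell$ with $(a\ell)(b\ell)<0$.

Fix $a\in I_j$. For each column $\ell$, the function $k\mapsto a_k\ell$ is affine, so it changes sign at most once. The $d$ probes $(a_{k-1},a_k;j)$ therefore use $d$ different columns, which are all the columns. Consequently,

$$(a\ell_k)(q_j\ell_k)<0\qquad\text{for all }a\in I_j\text{ and }1\le k\le d.\tag{4}$$

In particular, each column has a constant strict sign on $I_j\supseteq T_{j+1}$. On $\operatorname{cone}(T_{j+1})$, the activation of layer $j$ thus acts as multiplication by a fixed diagonal matrix $\Lambda_j$. This proves (3) for $j+1$, with $B_{j+1}=B_j\Lambda_jW^{(j)}$.

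It remains to find the witnesses. The probe $(p_j,a^\circ;j)$ gives a column with opposite signs on $p_j$ and $a^\circ$. Let $\ell$ be this column or its negative, chosen so that $p_j\ell<0<a^\circ\ell$. By (4), $\ell$ is positive on all of $I_j$. Hence

$$x\ell=(p_j+x)\ell-p_j\ell>0\qquad\text{for all }x\in G_j.$$

Since $\ell=W^{(0)}\omega_j$ for some $\omega_j\in\mathbb R^d$, we have a solution.

Finally, if $(U,V)$ is not split, then $f(u)=f(v)$, so $h_u^{(L)}=h_v^{(L)}$ by Lemma 4.1. ∎

### B.2 Proof of Theorem 4.4, Part 2

**Positions.** We will choose $E\in\mathbb R^{d_x\times d}$ and invertible $d\times d$ matrices $N_1,\dots,N_{L-1}$, and set

$$W^{(0)}=EN_1,\qquad W^{(l)}=N_l^{-1}N_{l+1}\quad(1\le l\le L-2).$$

The *position* of an input $x$ is $xE$. The position of a gate $y$ of level $l\ge1$ is $\pi(y)=f(y)N_l^{-1}$. If the positions of its predecessors sum to $\xi$, then $f(y)=\sigma(\xi N_l)$. In particular, $\pi(y)=\xi$ whenever all entries of $\xi N_l$ are positive.

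Define the open convex cones

$$K_l=\{\xi:\ \xi N_i>0\text{ entrywise for all }i\le l\}.$$

A line whose input has a position in $K_l$ keeps this position through level $l$. By choosing its row of $E$, we can therefore give a control line ending at level $l$ any position in $K_l$.

**Step 1: splitting the probes.** Take a nested solution, scale its witnesses so that $c\,\omega_j=1$, and write $\gamma(s)=c-sc'$. Then $\gamma(rs_j)\omega_j=1-r$.

For $j\le J$, let the first column of $N_j$ be $\omega_j$. For $k\ge2$, choose its $k$-th column $\nu$ so that

$$\gamma(rs_j)\nu=1-\frac r{4k-2}\qquad\text{for all }r.$$

This is possible because $c$ and $c'$ are independent. We make $N_j$ invertible below. Let the first $M$ rows of $E$ be $\varepsilon Y$, and put

$$p_jE=\gamma\big((1+\varepsilon^2)s_j\big),\qquad q_jE=\gamma(4ds_j).$$

First consider $\varepsilon=0$. By nestedness, each element of $T_{j+1}$ has position $\gamma(rs_j)$ with $|r|<1$. All columns of $N_j$ are positive there, and also at $c=\gamma(0)$. The remaining elements of $I_j$ have $r=1$.

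For $a\in I_j$, the vector $a_k/d$ has position $\gamma(r_ks_j)$, where

$$r_k=(1-k/d)r+4k\in[4k-1,\,4k+1].$$

So column $k\ge2$ is positive at $a_{k-1}E$ and negative at $a_kE$. Column $1$ is negative at $a_1E$, and it is positive at $a_0E$ if $a\in T_{j+1}$.

These are finitely many strict inequalities. They survive a small perturbation of columns $2,\dots,d$ that makes each $N_j$ invertible, and they then persist for small $\varepsilon>0$. For small $\varepsilon>0$ we also have

$$p_jE\omega_j=-\varepsilon^2<0,\qquad(p_j+x)E\omega_j=\varepsilon\,xY\omega_j-\varepsilon^2>0\quad(x\in G_j).$$

Thus, in every probe $(a,b;j)$, the three lines keep their positions through level $j-1$, and some column of $N_j$ has opposite signs at $aE$ and $bE$. By (2), $F_j(a)+F_j(b)\ne F_j(a+b)$.

Set $N_{J+1}=N_J$, and give each probe's control line the position $\tau c$ with $\tau$ large. The two output gates receive different sums of positions. Both sums lie in $K_{J+1}$, because this cone is open and contains $c$. At level $l=J+1$, the following invariant therefore holds:

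> Every remaining pair consists of two gates with different positions in $K_l$.

**Step 2: splitting the conjunctions.** Assume the invariant at level $l$, and let the next conjunction combine $(P,Q)$ and $(P',Q')$. Let $\Omega\subset K_l$ be the finite set of positions of the gates in all remaining pairs.

Since $d\ge2$, the set $\mathbb R^d\setminus\{0\}$ is connected. Its nonempty proper open subset $K_l$ therefore has a boundary point $\xi_0\ne0$. Some column of $N_1,\dots,N_l$ vanishes at $\xi_0$, and this column is positive on $\Omega$. Perturbing it shows that the open set of column vectors that are positive on $\Omega$ and negative at $\xi_0$ is nonempty. Choose $w$ in this set such that

$$\delta=\tfrac12\big(\pi(P)-\pi(Q)\big)w\ne0,\qquad\delta'=\tfrac12\big(\pi(P')-\pi(Q')\big)w\ne0.$$

The vector $w$ is negative at some point of $K_l$. Scaling that point gives $\rho\in K_l$ with

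$$\Big(\rho+\tfrac12\big(\pi(P)+\pi(Q)+\pi(P')+\pi(Q')\big)\Big)w=0.$$

Give the first control line the position $\rho$. Let $N_{l+1}=N_{l+2}$ be invertible, with first column $w$ and all columns close to $w$. Then $\Omega\subset K_{l+2}$, so the waiting pairs keep their positions.

The first pre-activation coordinates of $[PP']$ and $[QQ']$ are $\pm(\delta+\delta')$. Those of $[PQ']$ and $[QP']$ are $\pm(\delta-\delta')$. After the activation, the two sums have first coordinates

$$(1-\alpha)|\delta+\delta'|\qquad\text{and}\qquad(1-\alpha)|\delta-\delta'|.$$

These differ because $\delta\delta'\ne0$. Give the second control line a large multiple of a point of $\Omega$ as its position. The output gates then have different positions in $K_{l+2}$, which restores the invariant.

**Step 3: exposing $u$ and $v$.** Now $\pi(U)$ and $\pi(V)$ are different points of $K_{L-1}$, and in particular nonzero. Choose $\xi\in K_{L-1}$ parallel to neither, and give $\Xi$ the position $t\xi$ with $t>0$. Then

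$$z_u^{(L)}=6^{-L}\big(\pi(U)+t\xi\big)N_{L-1},\qquad z_v^{(L)}=6^{-L}\big(\pi(V)+t\xi\big)N_{L-1}.$$

Each of these vectors is nonzero, is never parallel to $\xi N_{L-1}$, and spans a different line for each $t$.

They are parallel to each other for at most one $t$. Indeed, parallelism requires $\pi(V)=\mu\,\pi(U)+\mu'\xi$ with $\mu'=(\mu-1)t$. The coefficients $(\mu,\mu')$ are unique and differ from $(1,0)$.

Deleting $u$ and $v$ separates the line of $\Xi$, with its leaves, from the rest of the graph. Both $u$ and $v$ have zero embeddings before layer $L$. By homogeneity, each node on the side of $\Xi$ therefore has a nonnegative multiple of $\xi N_{L-1}$ as its row of $Z^{(L)}$. The rows of all remaining nodes other than $u,v$ do not depend on $t$. Hence all but finitely many $t$ expose both $u$ and $v$. ∎

**Remark B.1.** For these parameters, $z_\Xi^{(L)}\ne0$, because the self-loop contributes a positive multiple of $\xi N_{L-1}$. Also, $U$ has only four circuit edges, so it has a leaf. The row of $Z^{(L)}$ at this leaf is a positive multiple of $f(U)\ne0$.

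## C Proofs for Hardness

**Lemma C.1.** Suppose that $\sum_{i=0}^k\beta_i\sigma(z_iw)=0$ for all $w\in\mathbb R^d$. If $z_0\ne0$ and no other $z_i$ is a nonzero multiple of $z_0$, then $\beta_0=0$.

*Proof.* Choose $w$ with $z_0w=0$ and $z_iw\ne0$ for all other nonzero $z_i$. Every term with $i\ge1$ is differentiable at $w$, while $\sigma(z_0w)$ is not. ∎

We apply this lemma to the rows of $Z^{(L)}$, with $w$ a column of $W^{(L-1)}$. It shows that an exposed node has coefficient zero in every linear relation among the embeddings that holds for all parameters.

### C.1 Proof of Theorems 5.1 and 5.2

**Membership.** The computation of a GCN is described by an existential formula of polynomial length, with variables for the parameters, the intermediate values and the square roots in $\widetilde A$. Non-isomorphism is therefore in $\exists\mathbb R$.

A message-invariant map fails to exist exactly when two choices of parameters and layer give the same in-batch embeddings and different embeddings on $\mathcal N^c_{\mathcal B}$. This is also an existential statement.

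For the linear case, let $\mathcal S\subseteq\mathbb R^{\mathcal V}$ be the span of the columns of all $H^{(l)}$, over all parameters and $1\le l\le L$. A matrix $R$ exists exactly when every vector of $\mathcal S$ that vanishes on $\mathcal B$ also vanishes on $\mathcal N^c_{\mathcal B}$. Each vector of $\mathcal S$ is a combination of at most $|\mathcal V|$ columns. So failure is again an existential statement of polynomial length.

**Hardness of parts 1 and 2.** Given $\chi$, build the graph from Lemma 4.3 and Theorem 4.4, and let $\mathcal B=\mathcal V\setminus\{u\}$.

If $\chi$ is not realizable, then $h_u^{(L)}=h_v^{(L)}$ for all parameters, and both embeddings vanish at earlier layers. Thus $u,v$ are isomorphic, and copying $v$ to $u$ is message-invariant.

If $\chi$ is realizable, some parameters expose $u$. By Lemma C.1, $h_u^{(L)}$ is not a fixed linear combination of the other embeddings. In particular, $u,v$ are not isomorphic. Fact 3.2 completes the reduction.

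**Hardness of part 3 and of the gap.** Let $\alpha=0$ and $d\ge3$. Use the same graph with depth $L+1$, and let the batch contain all nodes except the three leaves of $u$.

If $\chi$ is not realizable, the leaves of $u$ and $v$ agree through layer $L+1$ for all parameters. Copying is then message-invariant, and the error is zero.

If $\chi$ is realizable, take the parameters of Appendix B.2. Choose $w$ orthogonal to $z_u^{(L)}$ but to no other nonzero row of $Z^{(L)}$. Choose $w'$ with $z_u^{(L)}w'=1$. Let $W^{(L-1)}$ have columns $w,-w,w',0,\dots,0$, so that $h_u^{(L)}=(0,0,1,0,\dots,0)$.

Call a nonnegative vector *marked* if its first two entries have positive sum. For $y\ne u$, the embedding $h_y^{(L)}$ is marked if $z_y^{(L)}\ne0$, and it is zero otherwise.

The only batch nodes that receive a message from $u$ are $u$, $U$ and $\Xi$. By Remark B.1, each of them also receives a marked message: $u$ and $\Xi$ from $\Xi$, and $U$ from its leaf. Hence every in-batch row of $Z^{(L+1)}$ is marked or zero. The rows at the leaves of $u$ are positive multiples of $h_u^{(L)}$.

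Let the first column of $W^{(L)}$ be $t\,(-\tau,-\tau,1,0,\dots,0)^\top$, and let its other columns be zero. For a large fixed $\tau$ and every $t>0$, all in-batch embeddings at layer $L+1$ vanish. The out-of-batch embeddings equal $tH_*$ for a fixed $H_*\ne0$.

No single value $g(0)$ is correct for all $t$, so no message-invariant map exists. Moreover, the relative error $\|tH_*-g(0)\|_F/\|tH_*\|_F$ tends to one as $t\to\infty$. ∎

**Remark C.2** (width one). For $d=1$, the later weights are scalars, and by homogeneity they may be taken from $\{0,\pm1\}$ when testing non-isomorphism. Guess them, the signs of all pre-activations, and the sign of $h_u^{(L)}-h_v^{(L)}$. What remains is a homogeneous system of linear equations and inequalities in $W^{(0)}$. For bounded degree, its coefficients have polynomial size in a fixed real number field. By Cramer's rule, a feasible system has a solution of polynomial size in that field. So non-isomorphism is in NP.

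### C.2 Proof of Theorem 5.3

Given sign patterns $\chi_0,\chi_1$, build their circuits on disjoint feature coordinates, up to the final pairs $(U_0,V_0)$ and $(U_1,V_1)$. Extend one pair by lines so that both lie on level $L-1$. Add a control line ending in $\Xi$ and three gates of level $L$:

- $u$ has predecessors $U_0,U_1,\Xi$;
- $v_0$ has predecessors $V_0,U_1,\Xi$;
- $v_1$ has predecessors $U_0,V_1,\Xi$.

The degree bound still holds. Let $\mathcal B=\mathcal V\setminus\{u\}$.

Suppose that $\chi_i$ is realizable and $\chi_{1-i}$ is not. The pair $(U_{1-i},V_{1-i})$ is never split, so copying $v_{1-i}$ to $u$ is message-invariant. The promise of the theorem holds.

Set to zero the rows of $W^{(0)}$ that belong to circuit $1-i$. Choose the other parameters as in Appendix B.2, with $N_{l+1}=N_l$ on any added levels. Step 3 exposes $u$ and $v_i$ among the nodes other than $v_{1-i}$, whose row equals that of $u$. Merging these two equal terms and applying Lemma C.1 shows that every message-invariant $R$ satisfies

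$$R_{u,v_{1-i}}=1,\qquad R_{u,v_i}=0.$$

Thus the algorithm identifies the realizable pattern whenever exactly one of the two is realizable. Repetition and a majority vote make its error probability exponentially small.

We now use the selector argument of Selman (1979). Given a Boolean formula, set its first variable to $0$ and to $1$, and reduce the two resulting formulas to sign patterns by Fact 3.2. Keep the formula selected by the algorithm, choosing arbitrarily if it gives no answer in time.

If exactly one formula is satisfiable, we keep it with high probability. If both are satisfiable, either choice is correct. Repeating over all variables finds a satisfying assignment with high probability whenever one exists. The assignment can be checked, so SAT is in RP. ∎

## D Proof for Random Initialization

We prove the two parts of Theorem 5.4.

**Part 1.** Suppose that $u,v$ are not isomorphic. To the formula describing the GCN, add a variable $\tau$ and the equation

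$$\tau\,\|h_u^{(L)}-h_v^{(L)}\|_2^2=1.$$

By Fact 3.4, there is a solution of norm at most $\Gamma=2^{2^{\operatorname{poly}(S)}}$. Divide each weight matrix by $\Gamma$. All weights now lie in $[-1,1]$, and by homogeneity $\|h_u^{(L)}-h_v^{(L)}\|_2\ge\Gamma^{-L-1}$.

For weights in $[-2,2]$, the embeddings are $2^{\operatorname{poly}(S)}$-Lipschitz functions of the parameters. They therefore remain different on a cube of side $2^{-2^{\operatorname{poly}(S)}}$ inside this region. The cube has dimension $\operatorname{poly}(S)$, and the Gaussian density on it is at least $2^{-\operatorname{poly}(S)}$. Its probability is at least $2^{-2^{\operatorname{poly}(S)}}$.

**Part 2.** Apply the construction to the sign pattern of Fact 3.3, and put $\Theta=2^{2^{cm}}$. The instance has size $m^{O(1)}$. Since the pattern is realizable, Appendix C.1 shows that $u,v$ are not isomorphic and that $\mathcal V\setminus\{u\}$ has no linear message-invariant transformation. Both embeddings vanish before layer $L$.

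Condition on the padding rows of $W^{(0)}$, and choose an orthonormal basis of their common kernel, which is almost surely a plane. In this basis, the restrictions of the rows $e_iW^{(0)}$ are $m$ independent standard Gaussian points in $\mathbb R^2$.

If $h_u^{(L)}\ne h_v^{(L)}$, then these points realize the pattern up to an invertible linear map, by Theorem 4.4 and Remark A.1. Such maps preserve ratios of areas. Hence some triangle has area at most $\Theta^{-1/2}$ or at least $\Theta^{1/2}$.

For a fixed triple of Gaussian points $y_1,y_2,y_3$, the second event has probability $O(\Theta^{-1/2})$ by Markov's inequality. Given $y_1$ and $y_2$, the signed area is Gaussian with standard deviation $\|y_1-y_2\|/2$. Since $\mathbb E\|y_1-y_2\|^{-1}<\infty$ in the plane, the first event also has probability $O(\Theta^{-1/2})$.

A union bound gives a separation probability of $O(m^3\Theta^{-1/2})$. Taking $m$ to be a sufficiently small power of $S$ proves the claim. ∎

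## E Limitations

These are worst-case results, and they are compatible with the small errors that TOP attains on benchmarks. The hard instances have polynomially growing depth and feature dimension. The parameters that violate invariance can be extremely ill-conditioned, and we do not claim that training reaches them. We treat the bias-free GCN only. For arbitrary nonlinear transformations, our hardness proof needs ReLU and width at least three. For LeakyReLU, and for width two, we prove only that this problem belongs to $\forall\mathbb R$.
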